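\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}

\begin{center}
{\large\sc A short proof of the central limit theorem\\
for kernel deconvolution on random fields}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of El Ghini and El Machkouri on the
asymptotic normality of the deconvolution kernel density estimator for
strongly mixing random fields. Given the unobserved field, the observations
are independent. This reduces the theorem to Lyapunov's estimate for
independent sums and to one variance inequality, applied twice. The argument
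uses no blocks, no coupling and no ordering of the lattice. It keeps the
minimal bandwidth condition, needs only two-point mixing coefficients, and
allows observation regions of any shape. We also make three necessary
corrections to the original statement.
\end{abstract}

\section{Introduction and main results}

Consider a stationary real random field $X=(X_j)_{j\in\Z^d}$ with an unknown
marginal density $f_X$. The data are $Y_j=X_j+\theta_j$ for $j$ in a finite
set $\Lambda_n\subset\Z^d$. The errors $\theta_j$ are i.i.d., independent of
$X$, and have a known density $f_\theta$. Let $K$ be a kernel, that is, a real
integrable function with integral one, and put $\phi_K(t)=\int e^{itx}K(x)dx$.
For a bandwidth $b_n>0$, the estimator of Stefanski and Carroll \cite{SC} is
$$
\hat f_n(x)=\frac{1}{|\Lambda_n|b_n}\sum_{j\in\Lambda_n}
g_n\Big(\frac{x-Y_j}{b_n}\Big),\qquad
g_n(z)=\frac1{2\pi}\int_\R e^{-itz}\frac{\phi_K(t)}{\phi_\theta(t/b_n)}\,dt .
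$$
As usual, this definition presupposes that the characteristic function
$\phi_\theta$ of the errors has no zero.

The asymptotic normality of $\hat f_n$ is due to Fan \cite{Fan} for
independent data and to Masry \cite{Masry} for mixing sequences. Li \cite{Li}
treated random fields on rectangles by blocking and coupling. El Ghini and
El Machkouri \cite[Theorem 1]{EE} reached the minimal bandwidth condition by
adapting Dedecker's version of the Lindeberg method \cite{Ded}, as had been
done in \cite{EM} for data without noise. Their proof replaces the dependent
summands by Gaussian ones in lexicographic order, and must control the
interaction of each summand with its near and its remote past.

We condition on the whole field $X$ instead. It is classical that
$\E(\hat f_n(x)\mid X)$ is the ordinary kernel estimator built from the $X_j$
\cite{SC}. Such conditioning has been used to bound variances under dependence
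by van Es, Spreij and van Zanten \cite{ESZ}, Comte, Dedecker and Taupin
\cite{CDT}, and Butucea and Comte \cite{BC}. The closest proof of a limit law
that we know is that of Kulik \cite{Kulik} for linear time series, who
conditions on the past and obtains a martingale plus a negligible remainder.
Our point is that conditioning on $X$ gives the limit law as well, and that
all the estimates it calls for follow from hypotheses on the densities of $Y$.

Write $|j|=\max_r|j_r|$ for $j\in\Z^d$. For two $\sigma$-algebras, let
$\alpha(\mathcal U,\mathcal V)$ be the supremum of
$|\P(A\cap A')-\P(A)\P(A')|$ over $A\in\mathcal U$ and $A'\in\mathcal V$. For
$\tau\in\{1,\infty\}$, let $\alpha_{1,\tau}(m)$ be the supremum of
$\alpha(\sigma(X_j),\sigma(X_l;\,l\in L))$ over all sites $j$ and all sets $L$
of at most $\tau$ sites, each at distance at least $m$ from $j$. Our
assumptions are those of \cite{EE}, except that $f_Y$ may vanish.
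\begin{itemize}
\item[\textbf{(A1)}] The density $f_Y$ of $Y_0$ is continuous.
\item[\textbf{(A2)}] For $j\ne l$, the conditional density of $Y_j$ given
$Y_l$ is bounded by a constant $\kappa$ that does not depend on $j$ and $l$.
\item[\textbf{(A3)}] $t^\beta|\phi_\theta(t)|\to B$ as $t\to+\infty$, for some
$\beta>0$ and $B>0$.
\item[\textbf{(A4)}] $\phi_K$ is supported in $[-1,1]$.
\item[\textbf{(A5)}] $b_n\to0$ and $|\Lambda_n|b_n\to\infty$.
\end{itemize}
Fix distinct reals $x_1,\dots,x_k$. Define a random vector $T_n$ and a
$k\times k$ matrix $V_n$ by
\begin{align*}
T_n(r)&=(|\Lambda_n|b_n^{2\beta+1})^{1/2}
\big(\hat f_n(x_r)-\E\hat f_n(x_r)\big),\\
V_n(r,s)&=b_n^{2\beta-1}\,\E\Big[g_n\Big(\frac{x_r-Y_0}{b_n}\Big)
g_n\Big(\frac{x_s-Y_0}{b_n}\Big)\Big].
\end{align*}
The matrix $V_n$ involves a single site, and its limit is the one familiar
from the independent case.

\begin{Prop}\label{cov}
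Suppose that \textup{(A1)--(A5)} hold and that
\begin{equation}\label{phase}
t^\beta\phi_\theta(t)\ \text{converges in $\mathbb C$ as $t\to+\infty$}.
\end{equation}
Then $V_n$ tends to the diagonal matrix $V$ with entries
$$
V(r,r)=\frac{f_Y(x_r)}{2\pi B^2}\int_\R|t|^{2\beta}|\phi_K(t)|^2dt .
$$
\end{Prop}

\begin{Th}\label{main}
Suppose that \textup{(A1)--(A5)} hold and that
\begin{equation}\label{mix}
\alpha_{1,1}(m)=O(m^{-2d}).
\end{equation}
Then $(V_n)$ is bounded and, for every $\lambda\in\R^k$,
\begin{equation}\label{clt}
\E e^{i\lambda\cdot T_n}-e^{-\lambda\cdot V_n\lambda/2}\longrightarrow0 .
\end{equation}
In particular, under \eqref{phase}, $T_n$ converges in law to
$\mathcal N(0,V)$.
\end{Th}

\noindent\textbf{Remark 1}. The mixing hypothesis of \cite[Theorem 1]{EE} is
\begin{equation}\label{oldmix}
\sum_{m\ge1}m^{2d-1}\alpha_{1,\infty}(m)<\infty .
\end{equation}
It implies \eqref{mix}, because $\alpha_{1,1}\le\alpha_{1,\infty}$ and
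$\alpha_{1,\infty}$ is nonincreasing. The boundary condition
$|\partial\Lambda_n|=o(|\Lambda_n|)$ of \cite{EE} is not needed here.

\medskip
\noindent\textbf{Remark 2}. Our formulation departs from the printed one in
\cite{EE} at three points, where the latter cannot be taken literally.

(a) The factor $1/(2\pi)$ in $V$ is lost in \cite{EE} in an application of
Plancherel's identity. Compare \cite[formula (6)]{Kulik}.

(b) Only (A3) is listed in \cite{EE}, but the proof of Lemma 2 there uses it
in the form $|t|^\beta\phi_\theta(t)\to B$, a special case of \eqref{phase}.
The formula for $V$ cannot follow from (A3) alone. Indeed, adding a constant
to the errors preserves $\hat f_n$, $B$ and (A1)--(A5), but translates $f_Y$.
Under (A3) alone, the valid conclusion is \eqref{clt}.

(c) The mutual independence of the errors is implicit in \cite{EE}, where
covariances of functions of $Y$ are bounded by the mixing coefficients of $X$.
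It cannot simply be omitted. Take the $X_j$ i.i.d.\ standard normal, and all
the $\theta_j$ equal to one variable with $\phi_\theta(t)=1/(1+t^2)$. If
$b_n\to0$ and $|\Lambda_n|b_n^5\to\infty$, then (A1)--(A5), \eqref{phase} and
\eqref{oldmix} hold. Given $\theta_0$, the variance of $\hat f_n(x)$ tends to
zero and its mean tends to $(f_X-f_X'')(x-\theta_0)$. This limit is not
constant, so $(T_n)$ is not tight.

\medskip
One could also settle point (c) by allowing dependent errors and imposing
\eqref{oldmix} on $Y$. The argument of \cite{EE} rests in addition on the
bound $\|g_n\|_1=O(b_n^{-\beta})$. This bound is asserted there without proof,
and is usually derived from smoothness of $\phi_K$ and $\phi_\theta$ (see
\cite[formula (14)]{Kulik}). Theorem \ref{main} does not need it. When it is
available, this second reading also has a short proof. We record it as a
complement, which plays no part in the proof of Theorem \ref{main}.

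\begin{Prop}\label{dep}
Let the errors be identically distributed and independent of $X$, but possibly
dependent. Suppose that \textup{(A1)--(A5)} hold, that the mixing coefficients
of $Y$ satisfy \eqref{oldmix}, and that $\|g_n\|_1=O(b_n^{-\beta})$. Then the
conclusions of Theorem \ref{main} hold.
\end{Prop}

The second theorem of \cite{EE}, on functionals of i.i.d.\ fields, is not
considered here.

\section{Proofs}

We write $N=|\Lambda_n|$ and $b=b_n$. The letters $C$ and $c$ stand for
positive constants independent of $n$, and $\|\cdot\|_p$ is the norm of
$L^p(\R)$. By (A2),
\begin{equation}\label{dens}
f_Y\le\kappa,\quad\text{and $(Y_j,Y_l)$ has a density bounded by $\kappa^2$
for $j\neq l$.}
\end{equation}
Since $\phi_\theta$ is continuous and has no zero, (A3) gives
$|\phi_\theta(t)|\ge c(1+|t|)^{-\beta}$. By (A4), the function
$\Phi_n(t)=b^\beta\phi_K(t)/\phi_\theta(t/b)$ therefore satisfies
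$|\Phi_n|\le C\mathbf 1_{[-1,1]}$. Its inverse Fourier transform is the real
function $G_n=b^\beta g_n$, so
\begin{equation}\label{G}
\|G_n\|_\infty+\|G_n\|_2\le C .
\end{equation}

\begin{proof}[Proof of Proposition \ref{cov}]
By \eqref{phase} and $\phi_\theta(-t)=\overline{\phi_\theta(t)}$, for each
$t\ne0$ the sequence $\Phi_n(t)$ has a limit of modulus
$|t|^\beta|\phi_K(t)|/B$. By dominated convergence and Plancherel's identity,
$G_n$ converges in $L^2$ to a function $G$ with
$\|G\|_2^2=(2\pi B^2)^{-1}\int|t|^{2\beta}|\phi_K(t)|^2dt$. As $f_Y$ is
bounded,
$$
V_n(r,s)=\int_\R G(z)\,G\Big(z+\frac{x_s-x_r}{b}\Big)f_Y(x_r-bz)\,dz+o(1).
$$
For $r=s$ the integral tends to $f_Y(x_r)\|G\|_2^2$ by (A1). For $r\ne s$ it
tends to zero, as one sees by approximating $G$ in $L^2$ by compactly
supported functions.
\end{proof}

Put $Pw(x)=\E w(x+\theta_0)$, so that $\E(w(Y_j)\mid X)=Pw(X_j)$. We need two
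short lemmas, both proved in the appendix. The first is the only place where
mixing is used.

\begin{lemma}\label{var}
Assume \textup{(A2)} and \eqref{mix}. Let $u$ be bounded and measurable, let
$w\ge0$ be integrable, and suppose that $|u|\le Pw$. Then, with $C$
independent of $u$ and $w$,
$$
\E u^2(X_0)+\frac1N\,\V\Big(\sum_{j\in\Lambda_n}u(X_j)\Big)
\le C\|u\|_\infty\|w\|_1 .
$$
\end{lemma}

\begin{lemma}\label{conc}
Let $Q(b)=\max_{a\in\R}\P(|\theta_0-a|\le b)$. Under \textup{(A3)},
$b^{2\beta}/Q(b)\to0$ as $b\to0$.
\end{lemma}

We also recall Lyapunov's estimate. If finitely many independent centered
variables $\xi_j$ satisfy $|\xi_j|\le\varepsilon\le1$, and if their variances
$s_j^2$ have sum $W$, then
\begin{equation}\label{lyap}
\big|\E e^{i\sum_j\xi_j}-e^{-W/2}\big|\le\varepsilon W .
\end{equation}
Indeed, $\E e^{i\xi_j}$ and $e^{-s_j^2/2}$ lie in the unit disc, and by
Taylor's formula both are within $\varepsilon s_j^2/2$ of $1-s_j^2/2$.

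\begin{proof}[Proof of Theorem \ref{main}]
Fix $\lambda\in\R^k$ and set
$$
h(y)=b^{-1/2}\sum_{r=1}^k\lambda_rG_n\Big(\frac{x_r-y}{b}\Big),\qquad
\eta_n=\E h^2(Y_0)=\lambda\cdot V_n\lambda .
$$
By \eqref{dens} and \eqref{G},
\begin{equation}\label{h}
\|h\|_\infty\le Cb^{-1/2},\qquad\|h\|_2\le C,\qquad\eta_n\le C .
\end{equation}
As $\lambda$ is arbitrary, $(V_n)$ is bounded. With $u=Ph$, we have
$\lambda\cdot T_n=S_n+R_n$, where
$$
S_n=\frac1{\sqrt N}\sum_{j\in\Lambda_n}\big(h(Y_j)-u(X_j)\big),\qquad
R_n=\frac1{\sqrt N}\sum_{j\in\Lambda_n}\big(u(X_j)-\E u(X_0)\big).
$$

\emph{Step 1: $R_n$ is negligible.} Fubini's theorem and Fourier inversion
give $\E g_n(z-\theta_0/b)=K(z)$, where $K$ is taken in its bounded continuous
version. Hence
$$
u(x)=b^{\beta-1/2}\sum_{r=1}^k\lambda_rK\Big(\frac{x_r-x}{b}\Big),\qquad
\|u\|_\infty\le Cb^{\beta-1/2}.
$$
Choose $a$ with $\P(|\theta_0-a|\le b)=Q(b)$ and put
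$$
w(y)=\frac1{Q(b)}\sup_{|v|\le b}|u(y-a+v)| .
$$
On the event $\{|\theta_0-a|\le b\}$ we have $w(x+\theta_0)\ge|u(x)|/Q(b)$, so
$Pw\ge|u|$.

To bound $\|w\|_1$, write $F^*(z)=\sup_{|v|\le1}|F(z+v)|$. By (A4),
$K=K\star\psi$ for a Schwartz function $\psi$ whose Fourier transform equals
one on $[-1,1]$. Thus $K^*\le|K|\star\psi^*$ is integrable, and
$\|w\|_1\le Cb^{\beta+1/2}/Q(b)$. Lemmas \ref{var} and \ref{conc} now give
\begin{equation}\label{R}
\E u^2(X_0)+\E R_n^2\le Cb^{2\beta}/Q(b)\longrightarrow0 .
\end{equation}

\emph{Step 2: the conditional variance of $S_n$.} Given $X$, the terms of
$S_n$ are independent and centered, and their variances add up to
$$
W_n=\frac1N\sum_{j\in\Lambda_n}P(h^2)(X_j)
-\frac1N\sum_{j\in\Lambda_n}u^2(X_j).
$$
The first average has mean $\eta_n$. By Lemma \ref{var}, applied to the pair
$(P(h^2),h^2)$, its variance is at most
$C\|h\|_\infty^2\|h\|_2^2/N\le C/(Nb)$. So, by (A5) and \eqref{R},
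$$
\E|W_n-\eta_n|\le C(Nb)^{-1/2}+\E u^2(X_0)\longrightarrow0 .
$$

\emph{Step 3: conclusion.} The terms of $S_n$ are bounded by
$\varepsilon_n=2\|h\|_\infty/\sqrt N$, which tends to zero by \eqref{h} and
(A5). We apply \eqref{lyap} conditionally on $X$ and use $\E W_n\le\eta_n$.
For large $n$ this gives
$$
\big|\E e^{i\lambda\cdot T_n}-e^{-\eta_n/2}\big|
\le\E|R_n|+\varepsilon_n\eta_n+\tfrac12\E|W_n-\eta_n|\longrightarrow0,
$$
which is \eqref{clt}. The last assertion follows from Proposition \ref{cov}
and L\'evy's continuity theorem.
\end{proof}

\section{Appendix}

We use the classical covariance inequality \cite[Theorem A.5]{HH}: if the real
variables $U$ and $U'$ are bounded by one in absolute value and measurable
with respect to $\mathcal U$ and $\mathcal V$ respectively, then
\begin{equation}\label{ibr}
|\Cov(U,U')|\le4\alpha(\mathcal U,\mathcal V).
\end{equation}
The separation of near and distant sites below is standard in kernel
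estimation, see for instance \cite{BMP}. Lemma \ref{conc} is a variant of the
Fourier lower bounds for concentration functions (cf.\ Esseen \cite{Ess}),
with a gain coming from the existence of $f_\theta$.

\begin{proof}[Proof of Lemma \ref{var}]
By homogeneity we may assume $\|u\|_\infty=1$. Put $p=\kappa\|w\|_1$. By
\eqref{dens} and the conditional independence of $Y_j$ and $Y_l$ given $X$,
$$
\E|u(X_j)|\le\E w(Y_j)\le p,\qquad
\E|u(X_j)u(X_l)|\le\E\big(w(Y_j)w(Y_l)\big)\le p^2\quad(j\ne l).
$$
Hence $\E u^2(X_0)\le p$. Together with \eqref{mix} and \eqref{ibr}, these
bounds also give $|\Cov(u(X_j),u(X_l))|\le C\min(p^2,|j-l|^{-2d})$ for
$j\neq l$. Finally, for every $M>0$,
$$
\sum_{l\in\Z^d\setminus\{0\}}\min(p^2,|l|^{-2d})\le C(M^dp^2+M^{-d}),
$$
and the choice $M^d=1/p$ makes the right-hand side $2Cp$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{conc}]
Consider
$$
D(a)=\P(a<\theta_0\le a+b)-\P(a-b<\theta_0\le a)
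=\int_{a-b}^a\big(f_\theta(y+b)-f_\theta(y)\big)dy .
$$
The first expression gives $\|D\|_\infty\le Q(b)$. The second gives
$\|D\|_1=o(b)$, by the continuity of translations in $L^1$. The Fourier
transform of $D$ has modulus $|e^{itb}-1|^2|\phi_\theta(t)|/|t|$. By (A3),
this is at least $cb^{1+\beta}$ on $[1/b,2/b]$ when $b$ is small. Plancherel's
identity yields
\[
c\,b^{1+2\beta}\le\|D\|_2^2\le\|D\|_\infty\|D\|_1\le Q(b)\,o(b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{dep}]
We compare a characteristic function with the product of its marginals, as
Newman \cite{New} does for associated variables, and we arrange sites by
distance as in \cite{Ded}. The bounds \eqref{dens} and \eqref{h} and
Proposition \ref{cov} did not use the independence of the errors. Keep $h$ and
$\eta_n$ as above, and let $\alpha(m)$ be the coefficient
$\alpha_{1,\infty}(m)$ of $Y$. Put $\zeta_j=(h(Y_j)-\E h(Y_0))/\sqrt N$ and
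$e_j=e^{i\zeta_j}$. We now have $\|h\|_1\le C\sqrt b$, so for $j\ne l$,
$$
|e_j-1|\le|\zeta_j|\le C(Nb)^{-1/2},\qquad
\E|\zeta_j\zeta_l|+\E|\zeta_j|\,\E|\zeta_l|\le Cb/N .
$$
Fix a site $j$ and a finite set $L\not\ni j$. List $L$ as $l_1,l_2,\dots$ by
nondecreasing distance from $j$, and write
$$
\prod_{l\in L}e_l-1=\sum_q(e_{l_q}-1)\prod_{r>q}e_{l_r}.
$$
The $q$th term has modulus at most $|\zeta_{l_q}|$ and depends only on sites
at distance at least $|l_q-j|$ from $j$. We bound its covariance with $e_j-1$
either directly, or by \eqref{ibr} applied to real and imaginary parts. This
gives
$$
\Big|\E\Big(e_j\prod_{l\in L}e_l\Big)-\E e_j\,\E\prod_{l\in L}e_l\Big|
\le\frac{C\delta_n}{N},\qquad
\delta_n=\sum_{l\ne0}\min\Big(b,\frac{\alpha(|l|)}{b}\Big).
$$
Removing the sites of $\Lambda_n$ one at a time, we get
$|\E e^{i\lambda\cdot T_n}-(\E e_0)^N|\le C\delta_n$. For every $\gamma>0$,
$$
\delta_n\le3^d\gamma+\gamma^{-1}\sum_{|l|^d>\gamma/b}|l|^d\alpha(|l|),
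$$
so $\delta_n\to0$ by \eqref{oldmix}. Finally $\V(h(Y_0))=\eta_n+O(b)$, and
\eqref{lyap} gives $(\E e_0)^N-e^{-\eta_n/2}\to0$.
\end{proof}

\end{document}
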